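\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}
\DeclareMathOperator{\capacity}{cap}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dynamic Flows with One Capacity Change:\\
A Short Proof of Hardness and Exponential Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Flows with One Capacity Change}
\institute{}
\maketitle

\begin{abstract}
In a dynamic flow, crossing an edge takes time. For the model without
storage at vertices and with a finite time horizon, Bl\"asius,
Feilhauer and Westenfelder showed that one capacity change in an acyclic
network makes the maximum flow problem weakly NP-hard, and that it can
force every maximum flow and every minimum cut to change exponentially
often.

We derive both theorems from one elementary lemma. It describes a
network whose maximum flow value is the number of distinct subset sums
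of given integers, and whose optimal flows and cuts all display the set
of these sums over time. The parity of the value decides the partition
problem, and powers of two give exponential complexity. The same lemma
covers infinite time with two capacity changes. A second lemma transfers
the results to one transit time change, for finite and infinite time.
\end{abstract}

\section{Introduction}

Dynamic flows describe transport through a network in which every edge
has a transit time as well as a capacity. If neither varies, a maximum
dynamic flow can be obtained from a static flow computation, as Ford and
Fulkerson showed~\cite{ff}.

When the network varies over time, much depends on whether flow may wait
at vertices. With unlimited storage and piecewise constant capacities,
the maximum flow value can still be computed in polynomial time by the
methods of Hoppe and Tardos~\cite{ht}; see Chawla and Sheridan~\cite{cs}
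for an account and for faster algorithms in a special case. If waiting is
forbidden, already finding a quickest route with time-dependent transit
times is NP-hard~\cite{zeitz}.

Bl\"asius, Feilhauer and Westenfelder~\cite{bfw} proved that, without
storage, one capacity change in an acyclic network with a finite time
horizon has two severe effects. The maximum flow problem becomes weakly
NP-hard~\cite[Theorem~2]{bfw}, and there are networks in which every
maximum flow and every minimum cut changes exponentially
often~\cite[Theorem~4]{bfw}. Their first proof encodes subset sums as
path lengths and adds a bypass that supplies all lengths below the
target. Their second proof nests binary counters, linked by gadgets that
make one vertex imitate another. It takes five lemmas, an induction that
synchronizes the counters, and the duality theorem for dynamic flows. To
force $2^k$ changes it uses on the order of $k^2$ vertices.

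In this paper, we prove both theorems with one network. A pulse of flow
enters a chain of wide parallel edges and leaves through one narrow
edge. Lemma~\ref{lem:pulse} shows directly from the definitions that the
maximum flow value counts the distinct path lengths, and that every
optimal flow and cut reproduces the set of these lengths at the narrow
edge. For a partition instance, the count is odd exactly if there is a
solution, so computing the value is hard without any bypass
(Theorem~\ref{thm:hard}). If the lengths are consecutive even numbers,
then $k+3$ vertices force $2^{k+1}-1$ changes in every maximum flow and
every minimum cut (Theorem~\ref{thm:exp}). These three statements are
the whole proof of the two theorems.

The remaining statements recover the variants given in~\cite{bfw}: a
many-one reduction to the decision problem, infinite time with two
capacity changes, and finite or infinite time with one transit time
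change. Appendix~\ref{sec:np} adds that the decision problem is
coNP-hard. We do not revisit the examples in~\cite{bfw} that separate
the complexity of flows from that of cuts.

Those examples are, however, the closest precursors of our network. A
pulse followed by a chain and a narrow edge appears
in~\cite[Theorem~5]{bfw}, where it gives complex flows but admits a cut
without changes. In~\cite[Theorem~6]{bfw}, chains with even path lengths
force complex cuts in another network, which admits a simple flow. Our
contribution is the observation that, with enough slack in the
capacities, the first of these networks determines the value, the flow
and the cut at once, for any set of path lengths. Encoding subset sums
by a chain and pairing them by complementation are standard devices.

\section{Preliminaries}

We use the model of~\cite{bfw}. A network is a directed graph with a
source $s$ and a target $t$. Every edge $e$ has a \emph{capacity}
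$u_e(\Theta)\ge0$ and a \emph{transit time} $\tau_e(\Theta)\ge0$, and
flow entering $e$ at time $\Theta$ arrives at time
$\Theta+\tau_e(\Theta)$. Either the capacities or the transit times are
constant. The others are piecewise constant, and their jumps are called
\emph{changes}. As in~\cite{bfw}, parallel edges and transit time zero
are allowed. Time ranges over an interval $K=[\alpha,\beta]$, which is
$[0,T]$ for a \emph{time horizon} $T$. We identify functions that agree
almost everywhere, and write $\lambda$ for the Lebesgue measure and
$\one_W$ for the indicator function of a set $W$.

A \emph{dynamic flow} $f$ assigns to each edge a measurable inflow rate
$0\le f_e\le u_e$ such that nothing departs before $\alpha$ or arrives
after $\beta$. There is no storage: at every vertex other than $s$ and
$t$, the arriving rate equals the departing rate. The \emph{value} $|f|$
is the net amount that reaches $t$, or equivalently that leaves $s$.

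A \emph{dynamic cut} $S$ assigns to each vertex a measurable function
$S_v\colon K\to\{0,1\}$, with $S_s=1$ and $S_t=0$. After time $\beta$,
all $S_v$ are taken to be $1$. An edge $e=(v,w)$ \emph{contributes} at
time $\Theta\in K$ if $S_v(\Theta)=1$ and
$S_w(\Theta+\tau_e(\Theta))=0$. The \emph{capacity} $\capacity(S)$ is
the sum, over all edges $e$, of the integral of $u_e$ over the times at
which $e$ contributes.

The \emph{complexity} of a flow or cut is the total number of changes of
its functions $f_e$ or $S_v$. It is infinite if one of them is not
piecewise constant. In \emph{discrete time}, all these functions must be
constant on each interval $[j,j+1)$ with $j\in\mathbb{Z}$.

With \emph{infinite considered time}, values are compared on
sufficiently large bounded intervals. The definition in~\cite{bfw}
requires an optimal flow or cut to agree, on every large bounded
interval $J$, with one that is optimal for some bounded interval
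$K\supseteq J$. We therefore cover this setting by proving our lemmas
for every sufficiently large~$K$.

\section{Computational Complexity}

We begin with time-dependent capacities and introduce the network on
which all our results rest. Afterwards we adapt it to time-dependent
transit times.

\subsection{Time-Dependent Capacities}

Let $H$ be an acyclic graph with non-negative integer transit times, and
let $x\ne y$ be vertices of $H$. Let $D\neq\emptyset$ be the set of
transit times of the paths from $x$ to $y$. Fix an integer $T>\max D$
and put
\[
  W=\bigcup_{d\in D}[d,d+1).
\]
Then $W\subseteq[0,T]$ and $\lambda(W)=|D|\le T$.

The \emph{pulse network} $G(H)$ consists of $H$, new vertices $s$ and
$t$, and edges $(s,x)$ and $(y,t)$ of transit time zero; see
Figure~\ref{fig:pulse}. The edge $(y,t)$ has capacity $1$, and all edges
of $H$ have capacity $2T$. The edge $(s,x)$ has capacity $2T$ during
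$[0,1)$ and capacity $0$ otherwise. Thus $G(H)$ is acyclic, and it has
one capacity change on $[0,T]$ and two on the real line.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  vx/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
  \node[vx] (s) at (0,0) {$s$};
  \node[vx] (a) at (2.6,0) {$x$};
  \node[vx] (b) at (4.3,0) {$x_1$};
  \node (c) at (6,0) {$\cdots$};
  \node[vx] (d) at (7.7,0) {$y$};
  \node[vx] (t) at (9.4,0) {$t$};
  \draw[->] (s) -- node[above] {$0$}
     node[below,blue] {$2T\cdot\one_{[0,1)}$} (a);
  \draw[->] (a) to[bend left] node[above] {$b_1$} (b);
  \draw[->] (a) to[bend right] node[below] {$0$} (b);
  \draw[->] (b) to[bend left] node[above] {$b_2$} (c);
  \draw[->] (b) to[bend right] node[below] {$0$} (c);
  \draw[->] (c) to[bend left] node[above] {$b_k$} (d);
  \draw[->] (c) to[bend right] node[below] {$0$} (d);
  \draw[->] (d) -- node[above] {$0$} node[below,blue] {$1$} (t);
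\end{tikzpicture}
\caption{The pulse network of the chain $C(b_1,\dots,b_k)$, with transit
times in black and capacities in blue. The edges of the chain have
capacity $2T$.}
\label{fig:pulse}
\end{figure}

Call a vertex $v$ of $H$ \emph{reached} at time $\Theta$ if some path
from $x$ to $v$ has transit time $\lfloor\Theta\rfloor$. So $x$ is
reached exactly during $[0,1)$, and $y$ exactly during $W$. For every
edge $e=(v,w)$ of $H$,
\begin{equation}\label{eq:reach}
  v\text{ is reached at time }\Theta
  \quad\Longrightarrow\quad
  w\text{ is reached at time }\Theta+\tau_e .
\end{equation}

\begin{lemma}\label{lem:pulse}
Consider $G(H)$ on a bounded interval $K\supseteq[0,T]$. The maximum
flow value and the minimum cut capacity are $|D|$. Every maximum flow
$f$ and every minimum cut $S$ satisfy $f_{(y,t)}=S_y=\one_W$.
\end{lemma}

\begin{proof}
Flow enters $H$ only at $x$ during $[0,1)$, and it cannot wait.
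By~\eqref{eq:reach} and induction along a topological order, a vertex of
$H$ receives flow only while it is reached. Hence
$f_{(y,t)}\le\one_W$ for every flow $f$. For each $d\in D$, fix a path
$P_d$ from $s$ to $t$ of transit time $d$, and send flow into it at rate
$1$ during $[0,1)$. These streams use $(y,t)$ at disjoint times, and
their total rate on any other edge is at most $|D|\le T$. They form a
flow $f^*$ with $f^*_{(y,t)}=\one_W$, which proves the claims on flows.

Let $S^*$ be the cut in which a vertex $v$ of $H$ has $S^*_v=1$ exactly
while it is reached. No edge of $H$ contributes to it,
by~\eqref{eq:reach}, and $(s,x)$ contributes only while its capacity is
$0$. Thus $\capacity(S^*)=\lambda(W)=|D|$.

Now let $S$ be any cut and $Y=\{\Theta\in K\mid S_y(\Theta)=1\}$. Write
$\capacity(S)=\lambda(Y)+c$, where $\lambda(Y)$ comes from $(y,t)$ and
$c$ from the other edges. Follow $P_d$, leaving $s$ at a time
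$\theta\in[0,1)$. If $d+\theta\notin Y$, the cut has value $1$ at our
start and value $0$ when we arrive at $y$. So some edge on the way
contributes at the moment we enter it, and its capacity is $2T$. Each
edge of $P_d$ is entered at time $\theta$ plus a constant, so
integrating over $\theta$ gives
$c\ge 2T\,\lambda([d,d+1)\setminus Y)$. Summing over the at most $T$
elements of $D$ and dividing by $T$ yields
$c\ge2\lambda(W\setminus Y)$. Therefore
\[
  \capacity(S)\ \ge\ \lambda(Y)+2\lambda(W\setminus Y)
  \ =\ |D|+\lambda(Y\setminus W)+\lambda(W\setminus Y).
\]
Hence $S^*$ is a minimum cut, and every minimum cut has $S_y=\one_W$.
\qed
\end{proof}

The \emph{chain} $C(b_1,\dots,b_k)$ has vertices $x=x_0,x_1,\dots,x_k=y$
and two edges from $x_{i-1}$ to $x_i$ for each $i$, with transit times
$0$ and $b_i$. For this graph, $D$ is the set of subset sums of
$b_1,\dots,b_k$. The \emph{partition problem} asks, for positive
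integers $b_1,\dots,b_k$ with sum $2L$, whether $L$ is a subset sum. It
is NP-complete when the numbers are written in binary~\cite{karp}.

\begin{theorem}[{\cite[Theorem~2]{bfw}}]\label{thm:hard}
Computing the maximum value of a dynamic flow with a finite time horizon
is weakly NP-hard, even in acyclic networks with one capacity change.
\end{theorem}

\begin{proof}
Given a partition instance, build $G(H)$ for $H=C(b_1,\dots,b_k)$ and
$T=2L+1$. By Lemma~\ref{lem:pulse}, the maximum flow value is $|D|$.
Complementing subsets shows that $d\mapsto 2L-d$ pairs up the elements
of $D\setminus\{L\}$. So the value is odd if and only if $L\in D$.
\qed
\end{proof}

This reduction reads one bit of the optimal value. For a many-one
reduction to the decision problem, we borrow the bypass idea
from~\cite{bfw}. By Lemma~\ref{lem:pulse}, we only have to list the
path lengths.

\begin{corollary}\label{cor:decision}
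In the setting of Theorem~\ref{thm:hard}, deciding whether a given flow
value can be attained is NP-hard under polynomial-time many-one
reductions.
\end{corollary}

\begin{proof}
Let $N$ be the least power of two greater than $L$, and let $T=2N+1$.
Let $H$ consist of two branches from $x$ to $y$. The first is
$C(1,2,4,\dots,N/2,N+1)$, whose path lengths are
$\{0,\dots,2N\}\setminus\{N\}$. The second is an edge of transit time
$N-L$ followed by $C(b_1,\dots,b_k)$. Its path lengths lie in
$\{0,\dots,2N\}$ and include $N$ exactly if $L$ is a subset sum. So
$G(H)$ has a flow of value $2N+1$ if and only if the partition instance
is solvable.
\qed
\end{proof}

\begin{corollary}
With infinite considered time, the maximum dynamic flow problem is
weakly NP-hard in acyclic networks with two capacity changes.
\end{corollary}

\begin{proof}
On the real line, $G(H)$ has two capacity changes. Its maximum flow
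value is $|D|$ on every $K\supseteq[0,T]$, so both reductions apply.
\qed
\end{proof}

\subsection{Time-Dependent Transit Times}

If capacities are constant, a pulse can be created by shortening an
edge, as in~\cite[Theorem~3]{bfw}. We obtain $G'(H)$ from $G(H)$ by
giving $(s,x)$ the constant capacity $2T$, with transit time $1$ before
time $0$ and transit time $0$ from then on. We also add an edge $(x,t)$
of capacity $2T$ and transit time $0$. This network is acyclic and has
one transit time change.

\begin{lemma}\label{lem:transit}
Consider $G'(H)$ on $K=[\alpha,\beta]\supseteq[-1,T]$, and let
$B=2T(\beta-\alpha-1)$. The maximum flow value and the minimum cut
capacity are $B+|D|$. Every minimum cut has $S_y=\one_W$. Every maximum
flow saturates $(y,t)$ during $W$, and sends nothing over an edge of $H$
whose tail is unreached on departure and whose head is reached on
arrival.
\end{lemma}

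\begin{proof}
Split $(s,x)$ into two parts according to the departure time. Departures
in $[0,1)$ form the edge $(s,x)$ of $G(H)$. The remaining departures
form a \emph{steady part}, whose arrival times cover $[\alpha+1,\beta]$
exactly once. So $G'(H)$ is $G(H)$ plus the steady part and $(x,t)$.
Sending flow along these two at full rate, in addition to $f^*$, gives
value $B+|D|$.

For any cut $S$ and any $\Theta\in[\alpha+1,\beta]$, either $(x,t)$
contributes at $\Theta$ or the steady part contributes with arrival time
$\Theta$. So the capacity of $S$ in $G'(H)$ exceeds its capacity in
$G(H)$ by at least $B$. For $S^*$ the difference is exactly $B$, since
$S^*_x=0$ before time $0$. Thus every minimum cut of $G'(H)$ is a
minimum cut of $G(H)$, and Lemma~\ref{lem:pulse} gives the claims on
cuts.

For any flow $f$, let $p$ be the amount that $(s,x)$ delivers during
$[0,1)$. Let $q$ be the amount carried by edges of $H$ from an unreached
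tail to a reached head, and let $r\le|D|$ be the amount on $(y,t)$
during $W$. Integrate flow conservation at each vertex of $H$ over the
times when it is reached, and add the equations. By~\eqref{eq:reach},
all flow that enters an edge of $H$ at a reached tail cancels. As
$(x,t)$ takes at most $2T$ during $[0,1)$, we get $p+q\le2T+r$. Outside
$[0,1)$, the edge $(s,x)$ delivers at most $B-2T$. Hence
\[
  |f|\ \le\ B-2T+p\ \le\ B+r-q\ \le\ B+|D|,
\]
and equality forces $r=|D|$ and $q=0$.
\qed
\end{proof}

\begin{theorem}[{\cite[Theorem~3 and Corollary~2]{bfw}}]
With a finite time horizon or with infinite considered time, the maximum
dynamic flow problem is weakly NP-hard in acyclic networks with constant
capacities and one transit time change.
\end{theorem}

\begin{proof}
On every $K\supseteq[-1,T]$, the maximum flow value of $G'(H)$ is $|D|$
plus the known number $B$. So the reductions of Theorem~\ref{thm:hard}
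and Corollary~\ref{cor:decision} carry over. For a finite horizon, take
$K=[-1,T]$ and shift time by one unit.
\qed
\end{proof}

\section{The Complexity of Optimal Flows and Cuts}

By Lemma~\ref{lem:pulse}, optimal flows and cuts change whenever
$\one_W$ does. It remains to choose a chain whose path lengths leave
many gaps. For $k\ge1$, let
\[
  H_k=C(2^k,2^{k-1},\dots,2)\qquad\text{and}\qquad T=2^{k+1}.
\]

\begin{theorem}[{cf.~\cite[Theorem~4]{bfw}}]\label{thm:exp}
For every $k\ge1$, there is an acyclic network with a finite time
horizon, one capacity change, $k+3$ vertices, $2k+2$ edges and integer
data of at most $2^{k+2}$, in which every maximum flow and every minimum
cut has complexity at least $2^{k+1}-1$. This holds in continuous and in
discrete time.
\end{theorem}

\begin{proof}
Take $G(H_k)$. Here $D=\{0,2,4,\dots,T-2\}$, so $\one_W$ changes at each
of the times $1,2,\dots,T-1$. By Lemma~\ref{lem:pulse}, so do
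$f_{(y,t)}$ and $S_y$ for every maximum flow $f$ and every minimum cut
$S$. The optimal solutions $f^*$ and $S^*$ are discrete. Hence every
solution that is optimal in discrete time is also optimal in continuous
time, and the bound applies to it.
\qed
\end{proof}

The same chain serves in the other settings.

\begin{corollary}
With infinite considered time, $G(H_k)$ has two capacity changes, and
each of its maximum flows and minimum cuts has complexity at least
$2^{k+1}-1$.
\end{corollary}

\begin{proof}
On $[0,T]$, such a flow or cut agrees with one that is optimal for some
bounded $K\supseteq[0,T]$. Lemma~\ref{lem:pulse} applies to this $K$.
\qed
\end{proof}

\begin{corollary}
Consider $G'(H_k)$, which has constant capacities and one transit time
change, on a bounded interval containing $[-1,T]$ or with infinite
considered time. Each of its maximum flows and minimum cuts has
complexity at least $2^k-1$.
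\end{corollary}

\begin{proof}
As before, it suffices to treat bounded intervals. For cuts,
Lemma~\ref{lem:transit} gives $S_y=\one_W$. For a maximum flow, it shows
that $y$ receives flow at rate $1$ during $[d,d+1)$ for each $d\in D$,
and that all this flow leaves $x_{k-1}$ while $x_{k-1}$ is reached. The
two edges from $x_{k-1}$ to $y$ have transit times $0$ and $2$, and
$x_{k-1}$ is reached at time $\Theta$ only if $4$ divides
$\lfloor\Theta\rfloor$. So during $[d,d+1)$, the edge of transit time
$0$ carries rate $1$ if $d\equiv0\pmod4$ and rate $0$ if
$d\equiv2\pmod4$. Its rate thus changes at least $|D|-1=2^k-1$ times.
\qed
\end{proof}

\appendix

\section{On Membership in NP}\label{sec:np}

Since optimal flows and cuts can be too large to serve as certificates,
the authors of~\cite{bfw} question a claim in~\cite{scw} that the
decision problem belongs to NP. Lemma~\ref{lem:pulse} supports their
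doubt. We use the following theorem of Woeginger and Yu~\cite{wy}: it is
NP-complete to decide whether a set of positive integers has two
disjoint non-empty subsets with the same sum.

\begin{theorem}
Deciding whether a given flow value can be attained is coNP-hard, even
in acyclic networks with a finite time horizon and one capacity change,
when numbers are written in binary. Hence this problem is not in NP
unless $\mathrm{NP}=\mathrm{coNP}$.
\end{theorem}

\begin{proof}
Let $b_1,\dots,b_k$ be the given integers and $T=1+\sum_i b_i$. By
Lemma~\ref{lem:pulse}, the pulse network of $C(b_1,\dots,b_k)$ has a
flow of value $2^k$ exactly if all $2^k$ subsets have different sums.
Two different subsets with the same sum become disjoint and non-empty
when their intersection is removed, because the $b_i$ are positive. So
the flow exists if and only if the given instance has no solution.
\qed
\end{proof}

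\end{document}
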